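# Minimum-Delay Joint Resource Allocation and Routing with a Polylogarithmic Speed-Up in Reciprocal Node-based Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gallager's routing algorithm minimizes queueing delay when link capacities are fixed. In a node-based wireless network, each node also sets the capacities of its links by dividing its own resources among them. Delay is then nonconvex, and a point satisfying the marginal-cost optimality condition can be worse than the optimum by a factor of order $n/\log n$ on $n$ nodes. We give a global guarantee for *reciprocal* networks, in which a node needs the same resources to send to a neighbor as to receive from it. The topology, the concave capacity functions and the feasible load are arbitrary. Let $m$ be the number of resource types and $\Delta$ the ratio of the largest to the smallest positive demand. A centralized randomized algorithm, running in time polynomial in $\Delta$ and the input size, finds an allocation and a routing whose delay, on links that are $O(m\log^5(n\Delta))$ times faster, is at most the minimum delay of the original network. If the optimum is lightly loaded, this gives an approximation of the same order with no speed-up. With one-way links, even a speed-up of $2^{(\log n)^{1-\delta}}$ is insufficient for any fixed $\delta>0$, unless NP has randomized quasi-polynomial-time algorithms.

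**Index Terms**

Wireless Data Networks, Minimum-Delay Routing, Capacity and Flow Assignment, Approximation Algorithms

## I. Introduction

The delay of a packet in a wireless network depends on two decisions: which links it crosses, and how much time, power or bandwidth those links receive. For fixed capacities, Gallager [1] showed how to minimize delay by exchanging marginal costs. Zhang, Kurose, Liu and Towsley [2] extended his method to *node-based* networks, where every node divides a fixed stock of resources among its adjacent links.

The extension in [2] requires a cost that is convex in flows and resources together. This excludes Gallager's own objective. A link with flow $f$ and capacity $c$ holds $f/(c-f)$ packets on average, and this function is not jointly convex. The nonconvexity reflects an economy of scale: a node that divides its time among many links makes all of them slow. A good solution concentrates traffic on few links, while still spreading it enough to respect capacities.

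Earlier work on this difficulty falls into three groups. The first seeks local optima, as in the classical treatment of capacity and flow assignment by Gerla and Kleinrock [3]. The second assumes convexity or substitutes a more tractable objective [2], [4], [5]. The third gives worst-case guarantees for related design problems. Buy-at-bulk design has economies of scale but no hard capacities or node budgets [6], [7]. Multicast in the telephone model balances degrees against distances, with no limit on the data carried by a call [8], [9]. Polylogarithmic algorithms for energy-efficient routing handle congestion when all links, or all nodes, have a common capacity [10], [11]. We know of no earlier polylogarithmic guarantee for delay under node resource budgets.

In this paper we prove such a guarantee for every reciprocal node-based network. This class includes the directional-antenna TDMA networks simulated in [2]. We measure performance by resource augmentation [12]: the algorithm is given links that are $\beta$ times faster and must match the optimal delay. Our main result, Theorem 4.3, is that $\beta=O(m\log^5(n\Delta))$ suffices. The bound does not depend on the link rates, the shapes of the capacity functions, or the distance from saturation.

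The algorithm gathers traffic into bundles of doubling size. At each size it connects the ends of the bundles by a degree-bounded Steiner forest, and passes a random half of the bundles to the next size. Antoniadis et al. [10] combined one Steiner forest with one sample of the demands, and analyzed the result through cut sparsification [13] and the flow-cut gap. We use their idea at every size. Sampling at several scales also appears in [14].

The new difficulty is that a bundle can outgrow the links on its route. We overcome it with a property of queueing delay: a link that is at most half utilized holds at most one packet. A bundle that meets a link too slow for it already accounts for about one packet. We can therefore afford to split its route there, and to pay for the extra branch points in the forest. Any bundle that accounts for less than one packet fits on the links of the optimal solution.

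Section II defines the problem and shows how marginal costs can fail. Section III introduces a linear relaxation. Section IV gives the algorithm and its guarantee, and Section V gives the hardness results. Section VI concludes. The longer proofs are in the appendices.

## II. The Minimum-Delay Problem in Node-based Networks

### A. Topology and Flows

The network is a directed graph $G=(V,E)$ with $n\ge2$ nodes. Let $L(i)$ be the set of links entering or leaving node $i$. Traffic for destination $j$ enters node $i$ at rate $r_i(j)\ge0$. A *routing* is a nonnegative multi-commodity flow that carries all these demands, and $f_{ik}$ is its total flow on link $(i,k)$. We write $r_{\min}$ for the smallest positive demand and $\Delta r_{\min}$ for the largest.

### B. Resource Model

We use the resource model of [2]. Node $i$ owns a positive vector $u_i$ of $m$ resources. It gives a nonnegative vector $h_{kl}(i)$ to each adjacent link, subject to

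$$\sum_{(k,l)\in L(i)}h_{kl}(i)\le u_i. \tag{1}$$

The capacity of link $(i,k)$ is

$$c_{ik}=\min\big(\kappa^s_{ik}(h_{ik}(i)),\ \kappa^r_{ik}(h_{ik}(k))\big), \tag{2}$$

where the sending and receiving functions are finite, nonnegative, nondecreasing and concave. The algorithm may evaluate them at rational points. We take the values to be rational and count their length in the input size.

*Definition:* The network is *reciprocal* if, for every $(i,k)\in E$, we have $(k,i)\in E$ and $\kappa^s_{ik}=\kappa^r_{ki}$. We denote this common function by $\kappa_{ik}$.

The functions $\kappa_{ik}$ and $\kappa_{ki}$ at the two ends may differ. In TDMA with directional antennas, the only resource is time, and $\kappa_{ik}(\tau)=w_{ik}\tau$ for a link rate $w_{ik}$. Such a network is reciprocal when $w_{ik}=w_{ki}$. Taking $u_i=2/3$ makes every allocation schedulable [15]. The two examples in [2] where only the sender spends resources are not reciprocal.

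### C. Problem Formulation

With links running at speed $\beta$, the cost is

$$D_\beta(h,f)=\sum_{(i,k)\in E}\frac{f_{ik}}{\beta c_{ik}-f_{ik}}. \tag{3}$$

An unused link contributes zero, and a used link with $f_{ik}\ge\beta c_{ik}$ contributes infinity. In the M/M/1 model, (3) is the mean number of packets in the network. Dividing it by the total demand gives the mean delay.

**Problem Formulation over $h,f$**

Given: network $G$, resources $u$, capacity functions, demands $r$.
Minimize: $D_1(h,f)$.
Constraints:
1) $f$ is a routing of $r$.
2) $h$ satisfies (1).

Let $D^*$ be the infimum, which we assume is finite and positive. Note that

$$D_\beta(h,f)=D_1(h,f/\beta). \tag{4}$$

Thus a guarantee at speed $\beta$ is also a guarantee at the original speed for a fraction $1/\beta$ of every demand.

### D. An Example Where Marginal Costs Fail

Take directional TDMA on the complete graph, with unit link rates and demand $r=1/(18n^2)$ between every ordered pair. Route each demand on its direct link. By symmetry and strict convexity in the capacities, the best allocation for this routing gives every link capacity $c=1/(3(n-1))$.

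All links then have the same marginal cost $c/(c-r)^2$. Each direct route is strictly cheaper at the margin than every alternative. Hence condition (37) of [2], which is sufficient for optimality in the convex case, holds, and the routing update does not move. The mean delay exceeds $3(n-1)$.

Now use a balanced binary spanning tree, giving each direction of each tree edge the time share $1/9$. No link carries more than $1/18$, so each hop takes at most $18$. The mean delay is at most $36\log_2n$.

## III. A Linear Relaxation

Throughout Sections III and IV the network is reciprocal. An *edge* $e=\{i,k\}$ stands for the two links $(i,k)$ and $(k,i)$.

### A. Modes and Cables

A *mode* $\mu$ consists of an edge $\{i,k\}$ and two shares $s_i(\mu),s_k(\mu)\in\{1/n,2/n,\dots,1\}$. Its capacity is

$$c(\mu)=\min\big(\kappa_{ik}(s_i(\mu)u_i),\ \kappa_{ki}(s_k(\mu)u_k)\big).$$

Put $s_v(\mu)=0$ at all other nodes. We regard the modes as the edges of an undirected multigraph on $V$.

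A *cable* is a pair $(\mu,y)$ with $0<y\le1$. It has capacity $yc(\mu)$. It places load $ys_v(\mu)$ on each node $v$ and load $y$ on its edge. The algorithm will buy a multiset of cables, and the next lemma converts them into an allocation.

*Lemma 3.1:* Suppose a multiset of cables places total load at most $B$ on every node and every edge. Let $C_e$ be the total capacity of its cables on edge $e$. Then we can compute an allocation satisfying (1) in which both links of each edge $e$ have capacity at least $C_e/(2B)$.

*Proof:* See Appendix A. ■

### B. The Linear Program

Put $r_0=r_{\min}/(2n^2)$. Replace each positive demand $r$ by $\lceil r/r_0\rceil$ *units* of rate $r_0$ with the same ends. The number of units is $N\le3n^4\Delta$. Discard all modes with $c(\mu)<r_0$. For a fractional routing of the units on the remaining modes, let $g(\mu)$ be the total flow on $\mu$ in both directions.

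**Problem Formulation over $g$** (5)

Given: the modes and the units.
Minimize: $\sum_\mu g(\mu)/c(\mu)$.
Constraints:
1) $g$ comes from a fractional routing of the units.
2) $\sum_\mu s_v(\mu)g(\mu)/c(\mu)\le16m$ for every node $v$.
3) $\sum_{\mu\text{ on }e}g(\mu)/c(\mu)\le8$ for every edge $e$.

This program charges a mode only for the fraction of it that is used. It can therefore exploit many fast modes that a node could not provide simultaneously. The analysis also needs a set of modes that can be provided together, up to a factor $2m$.

*Lemma 3.2:* Program (5) is feasible and has value at most $8D^*$. Moreover, there is a set $\mathcal M^*$ of remaining modes such that

$$\sum_{\mu\in\mathcal M^*}s_v(\mu)\le2m\quad(v\in V),\qquad r_0\sum_x\lambda_x\le8D^*. \tag{6}$$

Here $\lambda_x$ is the distance between the ends of unit $x$ in $\mathcal M^*$, with mode lengths $1/c(\mu)$.

*Proof:* See Appendix A. ■

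The algorithm does not know $\mathcal M^*$ or the numbers $\lambda_x$.

## IV. Searching for a Low-Delay Allocation

### A. Two Known Results

The first result is the Steiner forest case of the weighted-degree theorem of Fukunaga and Nagamochi.

*Theorem 4.1 ([16]):* There are an absolute constant $a$ and a polynomial-time algorithm with the following property. The input is an undirected graph with nonnegative edge costs and edge weights, a set of node pairs, and a bound $B_0$. Suppose some subgraph of cost $C$ connects every pair and has total incident weight at most $B_0$ at every node. Then the algorithm finds a subgraph connecting every pair, with cost at most $aC$ and incident weight at most $aB_0$ at every node.

We apply it to cables, which may be parallel and may load their two ends differently. Subdivide each cable into two edges. Give each half the load at its original endpoint as its weight, and half of the cable's cost. A middle node has incident weight at most $2$, so it satisfies any bound $B_0\ge2$. From the output, keep the cables with both halves present and prune them to a forest.

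*Theorem 4.2 ([17], [18]):* Consider an undirected capacitated multigraph on $n$ nodes. If the demand across every cut is at most the capacity of that cut, then all demands can be routed fractionally with congestion $O(\log n)$.

### B. The Algorithm

Let $\ell=\lceil C_0\log_2(n\Delta)\rceil$ for a sufficiently large absolute constant $C_0$, and put $b_j=2^jr_0$. A cable bought at level $j$ has *size* $b_j$. Its *cost* is its size divided by its capacity.

Solve (5) and decompose the solution into simple paths, discarding cycles. Independently for each unit $x$, draw a path $P_x$ with probability proportional to that unit's flow on it. A *segment* is a subpath of some $P_x$ containing at least one mode. Segments of different units are treated as distinct.

Let $X_0$ consist of all the paths $P_x$. For $j=0,\dots,\ell-1$, perform three steps.

1) *Split.* Remove from each segment of $X_j$ every mode with $c(\mu)<2b_j$. Buy one cable $(\mu,1)$ for each removed occurrence. Let $Z_j$ be the multiset of these cables, and $Y_j$ the set of segments that remain.

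2) *Connect.* For every mode with $c(\mu)\ge b_j$, offer a *full* cable $(\mu,1)$ and a *thin* cable $(\mu,\,b_j/(\ell c(\mu)))$. Their costs are $b_j/c(\mu)$ and $\ell$. Apply Theorem 4.1 with $B_0=101m$ to connect the two ends of every segment in $Y_j$. Buy the resulting forest $F_j$.

3) *Sample.* Put each segment of $Y_j$ into $X_{j+1}$ independently with probability $1/2$.

Finally, solve a linear program to route the original units on the bought cables, minimizing the largest ratio of flow to size. Scale each demand's flow down to its original rate. Obtain the allocation from Lemma 3.1, with $B$ equal to the largest load. If any step finds no solution, report failure.

By induction, all modes in $X_j$ have capacity at least $b_j$. Thus every bought cable satisfies

$$\text{size}\le\ell\cdot\text{capacity}. \tag{7}$$

### C. Performance of the Algorithm

*Theorem 4.3:* For every reciprocal node-based network with $D^*<\infty$, the algorithm runs in time polynomial in $\Delta$ and the input size. With probability at least $1/2$, it returns an allocation $h$ satisfying (1) and a routing $f$ of all demands such that

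$$D_\beta(h,f)\le D^*,\qquad\beta=C_1\,m\log^5(n\Delta),$$

where $C_1$ is an absolute constant.

*Proof:* See Appendix B. ■

Repeating the algorithm and keeping the best output makes the failure probability exponentially small. Once $h$ is fixed, the remaining routing problem is convex. It is the problem solved by Gallager's distributed algorithm [1].

*Corollary 4.4:* Suppose, in addition, that some optimal solution has $f_{ik}\le c_{ik}/(2\beta)$ on every link. Then in the same time, and with the same probability, we can find a solution with $D_1(h,f)\le2\beta D^*$.

*Proof:* Multiplying the optimal flows by $\beta$ leaves every link at most half utilized. The optimum for demands $\beta r$ is therefore at most $2\beta D^*$. Apply Theorem 4.3 to those demands, divide the resulting flows by $\beta$, and use (4). ■

Approximate reciprocity also suffices. Suppose every link has a reverse link, and $\kappa^s_{ik}$ and $\kappa^r_{ki}$ are always within a factor $\chi$ of each other. Replace both by their minimum, which is concave, and apply Theorem 4.3 to the demands $r/\chi$. By (4), this gives the same guarantee at speed $\chi\beta$.

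## V. Limits of Efficient Optimization

Without reciprocity, no polylogarithmic guarantee should be expected.

*Theorem 5.1:* Fix $0<\delta<1$ and let $\beta=2^{(\log n)^{1-\delta}}$. Consider directional TDMA networks with one-way links, unit link rates and equal demands. Suppose a randomized polynomial-time algorithm finds, with probability at least $1/2$, a solution with $D_\beta(h,f)\le\beta D^*$. Then every problem in NP has a randomized quasi-polynomial-time algorithm.

*Proof:* See Appendix C. ■

Reciprocity does not make exact optimization easy.

*Theorem 5.2:* Deciding whether $D^*$ is at most a given rational number is NP-hard for reciprocal networks, even with one resource type, one source and equal demands.

*Proof:* See Appendix C. ■

## VI. Conclusion

We have shown that the nonconvex minimum-delay problem admits an $O(m\log^5(n\Delta))$-speed algorithm in all reciprocal node-based networks. Under a standard complexity assumption, one-way links rule out any comparable result.

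The guarantee is asymptotic, and we have not optimized its constants. Our allocation stage is centralized. We do not know whether a constant speed-up suffices in reciprocal networks, or whether a similar theorem holds when only senders spend resources.

## VII. Appendix A

*Proof of Lemma 3.1:* For an edge $e=\{i,k\}$, let node $i$ give each of its two links the vector

$$\sum_{(\mu,y)\text{ on }e}\frac{y}{2B}\,s_i(\mu)u_i.$$

The node load bound gives (1). The edge load bound shows that the coefficients $y/(2B)$ sum to at most one. Since $\kappa_{ik}$ is concave and $\kappa_{ik}(0)\ge0$, its value at this vector is at least

$$\sum_{(\mu,y)\text{ on }e}\frac{y}{2B}\,\kappa_{ik}(s_i(\mu)u_i)\ge\frac{C_e}{2B}.$$

The same holds at node $k$. Reciprocity and (2) give the claim for both links. ■

*Proof of Lemma 3.2:* Take a solution $(h,f)$ with $D_1(h,f)\le2D^*$. For an edge $e$ and an endpoint $i$, let $t_{i,e}$ be the largest fraction of any one resource of $i$ given to either link of $e$. By (1), $\sum_et_{i,e}\le m$.

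Round each $t_{i,e}$ up to a positive multiple of $1/n$. This defines one mode $\mu_e$ per edge. A node has fewer than $n$ edges, so its rounded shares sum to at most $m+1\le2m$.

For $e=\{i,k\}$, monotonicity and reciprocity give $c(\mu_e)\ge\max(c_{ik},c_{ki})$. Writing $f_e=f_{ik}+f_{ki}$, we obtain

$$f_e\le2c(\mu_e),\qquad\sum_{e:\,f_e>0}\frac{f_e}{c(\mu_e)}\le2D^*.$$

The edges with $c(\mu_e)<r_0$ carry total flow less than $(n^2/2)(2r_0)=r_{\min}/2$. Decompose $f$ into paths, and delete every path using such an edge. Each demand keeps at least half its rate. Its units have at most twice its rate, so scaling its remaining paths by at most $4$ routes them.

Let $\mathcal M^*=\{\mu_e:c(\mu_e)\ge r_0\}$. We have routed the units on $\mathcal M^*$ with $g(\mu)\le8c(\mu)$ and $\sum_\mu g(\mu)/c(\mu)\le8D^*$. This flow satisfies the constraints of (5). Every path of unit $x$ in it has length at least $\lambda_x$, which gives the second part of (6). ■

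## VIII. Appendix B

We prove Theorem 4.3 with four lemmas. The first bounds the loads produced by sampling. The next two show that cheap forests exist. The fourth shows that the bought cables cover every cut.

Let $g$ be the solution of (5) after cycles are discarded, so that

$$r_0\sum_x\Pr[\mu\in P_x]=g(\mu). \tag{B1}$$

The sets $X_j,Y_j,Z_j$ do not depend on the forests, and we define them even if a forest computation fails. They evolve independently for different units.

Let $\nu(\mu)=\lfloor\log_2(c(\mu)/r_0)\rfloor\ge0$. Given $P_x$, its possible segments in $Y_j$ are the maximal subpaths whose modes all have $\nu(\mu)>j$. Each belongs to $Y_j$ with probability $2^{-j}$, since it must survive one coin toss at each earlier level. An occurrence of $\mu$ can be bought in Step 1 only at level $\nu(\mu)$. This happens with probability at most

$$2^{-\nu(\mu)}\le2r_0/c(\mu). \tag{B2}$$

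We use the following Chernoff bound. If $U$ is a sum of independent variables in $[0,t]$, then $\Pr[U>6\,\mathbb EU+t\ell]\le2^{-\ell}$.

Define

$$W_j(v)=\sum_{P\in Y_j}\sum_{\mu\in P}\frac{b_js_v(\mu)}{c(\mu)}.$$

*Lemma 8.1:* With probability at least $7/8$, all of the following hold.

1) $X_\ell$ is empty.
2) $W_j(v)\le96m+\ell$ for all $j<\ell$ and all $v$.
3) The cables in all the $Z_j$ together place load at most $192m+2\ell$ on each node and at most $96+\ell$ on each edge.

*Proof:* The paths contain at most $nN$ occurrences of modes. Each survives to $X_\ell$ with probability at most $2^{-\ell}$.

By (B1) and (5), $\mathbb EW_j(v)\le16m$. A simple path has at most two modes at $v$, and modes in $Y_j$ have capacity at least $2b_j$. Thus each unit contributes at most $1$ to $W_j(v)$.

By (B1), (B2) and (5), the expected loads in item 3 are at most $32m$ at a node and $16$ on an edge. Each unit contributes at most $2$ and $1$, respectively.

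Apply the Chernoff bound to each of these sums. The total failure probability is at most $(nN+n\ell+n+n^2)2^{-\ell}$, which is at most $1/8$ for large $C_0$. ■

Call a segment of $Y_j$ *light* if it is an entire path $P_x$ and $b_j\lambda_x\le1$. Call it *heavy* otherwise. Let $H_j$ be the number of heavy segments, and put

$$\Psi_j=\sum_{x:\,P_x\in Y_j}b_j\lambda_x+\sum_{P\in Y_j}\sum_{\mu\in P}\frac{b_j}{c(\mu)}+6\ell H_j. \tag{B3}$$

*Lemma 8.2:* Suppose item 2 of Lemma 8.1 holds. Then some set of cables offered at level $j$ connects the ends of every segment in $Y_j$, has node loads at most $101m$, and costs at most $\Psi_j$.

*Proof:* For each light segment $P_x$, take a shortest path between its ends in $\mathcal M^*$. Every mode on this path satisfies $1/c(\mu)\le\lambda_x\le1/b_j$, so it is offered. Take the union of these paths as full cables. By (6), its node loads are at most $2m$. Its cost is at most the first term of (B3).

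Within the union of the heavy segments, choose a minimal set $T$ of modes connecting the ends of each heavy segment. Then $T$ is a forest whose leaves are ends of heavy segments. It has at most $2H_j$ leaves. Therefore

$$\sum_{v:\deg_Tv\ge3}\deg_Tv\le3\sum_{v:\deg_Tv\ge3}(\deg_Tv-2)\le6H_j.$$

Take a mode of $T$ as a thin cable if it touches a node of degree at least three in $T$. Otherwise take it as a full cable. All these cables are offered, because modes in $Y_j$ have capacity at least $2b_j$.

The full cables from $T$ place load at most $2$ on a node, and cost at most the second term of (B3). There are at most $6H_j$ thin cables, each costing $\ell$. Their load at $v$ is at most $W_j(v)/\ell\le97m$. The total load is at most $2m+2+97m\le101m$. ■

*Lemma 8.3:* The expected total cost of the cables in the $Z_j$ is at most $8D^*$, and $\mathbb E\sum_{j<\ell}\Psi_j\le496\,\ell D^*$.

*Proof:* An occurrence of $\mu$ costs $b_{\nu(\mu)}/c(\mu)$ if it is bought in Step 1. Its expected cost is thus at most $r_0/c(\mu)$. The first claim follows from (B1) and Lemma 3.2.

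Each of the first two terms of (B3) has expectation at most $8D^*$, by (6) and (B1) respectively. It remains to count the heavy segments.

An entire path $P_x$ is heavy only at levels with $2^{-j}<r_0\lambda_x$. Summing its survival probabilities over these levels gives at most $2r_0\lambda_x$. By (6), entire paths contribute at most $16D^*$ to $\mathbb E\sum_jH_j$.

Any other segment in $Y_j$ is adjacent on $P_x$ to a mode $\mu$ with $\nu(\mu)\le j$. Charge it to that occurrence. At each level an occurrence has at most two adjacent possible segments. Given the paths, its expected total charge is at most

$$\sum_{j\ge\nu(\mu)}2\cdot2^{-j}=4\cdot2^{-\nu(\mu)}\le\frac{8r_0}{c(\mu)}.$$

By (B1) and Lemma 3.2, these charges total at most $64D^*$ in expectation.

Hence $\mathbb E\sum_jH_j\le80D^*$. Summing (B3) gives $16\ell D^*+480\ell D^*$. ■

For a multiset $A$ of segments or cables and a set $S\subseteq V$, let $d_A(S)$ count the members of $A$ with exactly one end in $S$.

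*Lemma 8.4:* Condition on the execution through Step 2 of level $j$, and suppose $F_j$ was found. With probability at least $1-2e^{-\ell}$, every $S\subseteq V$ satisfies

$$(1-1/\ell)\,d_{Y_j}(S)\le2d_{X_{j+1}}(S)+\ell^2d_{F_j}(S). \tag{B4}$$

*Proof:* The ends of each segment in $Y_j$ are joined by a unique path in $F_j$. They are separated by $S$ exactly when this path contains an odd number of cables crossing $S$. Thus the set $A\subseteq F_j$ of crossing cables determines which segments are separated. If $A$ is empty, none is.

Fix $A$ with $|A|=k\ge1$. Let $Q$ be the number of separated segments, and $Q'$ the number of them that are sampled. Then $Q-2Q'$ is a sum of $Q$ independent uniform signs. Hoeffding's inequality gives

$$\Pr\big[Q-2Q'>2\sqrt{Qk\ell}\,\big]\le e^{-2k\ell}.$$

There are at most $n^k\le e^{k\ell}$ choices of $A$ of size $k$. A union bound over all $A$ gives failure probability at most $\sum_{k\ge1}e^{-k\ell}\le2e^{-\ell}$. Finally, $2\sqrt{Qk\ell}\le Q/\ell+\ell^2k$, which gives (B4). ■

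*Proof of Theorem 4.3:* There are $O(n^4)$ modes, $O(n^4\Delta)$ units and $\ell$ levels. Each step solves a linear program or Steiner forest instance of polynomial size. This proves the time bound.

We exclude three bad events.

1) The conclusion of Lemma 8.1 fails. This has probability at most $1/8$.
2) Inequality (B4) fails at some level whose forest was found. This has probability at most $2\ell e^{-\ell}\le1/8$.
3) The cost of the $Z_j$ plus $\sum_j\Psi_j$ exceeds $2016\,\ell D^*$. By Lemma 8.3 and Markov's inequality, this has probability at most $1/4$.

With probability at least $1/2$, none occurs. Assume this from now on.

By Lemma 8.2 and Theorem 4.1, every forest is found. Forest $F_j$ costs at most $a\Psi_j$ and has node loads at most $101am$. Its edge loads are at most $1$, since a forest contains no parallel cables. Together with Lemma 8.1, this shows that all bought cables have

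$$\text{largest load }B=O(m\ell),\qquad\text{total cost }\Gamma=O(\ell D^*). \tag{B5}$$

Next fix a cut $S$. If $S$ separates the ends of a segment of $X_j$, it separates the ends of one of the pieces into which Step 1 divides it. Hence

$$d_{X_j}(S)\le d_{Y_j}(S)+d_{Z_j}(S).$$

Multiplying by $b_j$ and applying (B4) gives

$$b_jd_{X_j}(S)\le\frac{b_{j+1}d_{X_{j+1}}(S)+\ell^2b_j\big(d_{Z_j}(S)+d_{F_j}(S)\big)}{1-1/\ell}.$$

Since $X_\ell$ is empty and $(1-1/\ell)^{-\ell}\le4$, iteration yields

$$r_0d_{X_0}(S)\le4\ell^2\sum_{j<\ell}b_j\big(d_{Z_j}(S)+d_{F_j}(S)\big).$$

The left side is the demand of the units across $S$. The sum on the right is the total size of the cables across $S$. By Theorem 4.2, the final linear program finds a routing in which each cable carries at most $\alpha$ times its size, where $\alpha=O(\ell^3)$.

Let $f_e$ be the resulting flow on edge $e$ in both directions, and $C_e$ the total cable capacity on $e$. By (7) and the definition of cost,

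$$f_e\le\alpha\ell\,C_e,\qquad\sum_{e:\,C_e>0}\frac{f_e}{C_e}\le\alpha\Gamma.$$

Put $M=2\alpha\max(\ell,\Gamma/D^*)$, which is $O(\ell^4)$ by (B5). At any speed $\beta\ge2BM$, Lemma 3.1 gives each link of $e$ capacity at least $MC_e$. Every link is then at most half utilized, and

$$D_\beta(h,f)\le\sum_{e:\,C_e>0}\frac{2f_e}{MC_e}\le\frac{2\alpha\Gamma}{M}\le D^*.$$

Since $2BM=O(m\ell^5)$, the theorem follows. ■

## IX. Appendix C

*Proof of Theorem 5.1:* A Label Cover instance consists of a simple bipartite graph, a finite set of labels for each vertex, and a set of allowed label pairs for each edge. Let $z$ be its size. By [19], [20], there is a quasi-polynomial-time reduction from SAT with the following property. A satisfiable formula gives an instance in which some labeling satisfies every edge. An unsatisfiable formula gives an instance in which no labeling satisfies more than a fraction $2^{-(\log z)^{1-\delta/2}}$ of the edges. Our decoding from short lists of labels is the one used in [21].

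We may assume every edge has an allowed pair. Create a node for each vertex. For each left vertex $v$ and label $p$ that occurs in an allowed pair, add a link from $v$ to the root of a balanced binary tree directed away from its root. This tree has one leaf for each allowed pair, on any edge at $v$, that gives $v$ the label $p$. Do the same for right vertices, with all directions reversed. For each allowed pair on each edge, add a link from its left leaf to its right leaf.

For each edge $(v,w)$, create a demand from $v$ to $w$. The demands are equal and sum to $1/9$. The network has size polynomial in $z$. Every path from $v$ to $w$ selects, by its first and last links, an allowed pair for the edge $(v,w)$.

Suppose a labeling satisfies every edge. Route each demand through the pair given by this labeling. Every node has at most three used links, so each used link can receive time share $2/9$. Each hop then takes at most $9$. The optimal mean delay is at most $T=9(2\lceil\log_2z\rceil+3)$.

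With probability at least $1/2$, the assumed algorithm returns a solution of mean delay at most $\beta T$ at speed $\beta$. At least half the traffic, and hence at least half the demands, then use some path of delay at most $2\beta T$. Every link on such a path has time share at least $1/K$ at both ends, where $K=2\beta^2T$.

For each vertex, list the labels whose links at that vertex have share at least $1/K$. Each list has at most $K$ labels. Choose a uniformly random label from each nonempty list, and an arbitrary label elsewhere. The expected fraction of satisfied edges is at least $1/(2K^2)$, and this expectation can be computed from the lists.

For large $z$, we have $2K^2<2^{(\log z)^{1-\delta/2}}$. An unsatisfiable formula therefore never yields an expectation this large. Testing the expectation decides SAT in randomized quasi-polynomial time. ■

*Proof of Theorem 5.2:* Take a Set Cover instance with $q$ elements and budget $k\ge1$, in which every element belongs to some set. Create a source, a node for each set, and a node for each element. Join the source to all sets, and each set to its elements, in both directions.

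Every node owns one unit of a single resource. The capacity function on every link is $\min(kh,1)$ at the source and $\min(nh,1)$ at all other nodes. The network is reciprocal. The source sends $r=1/(8q^2k)$ to each element.

If $k$ sets cover the elements, each demand can use two links of capacity one. No link carries more than $qr$, so

$$\frac{D^*}{r}\le\frac{2q}{1-qr}\le2q+\frac1{2k}.$$

Suppose there is no such cover. In any allocation, the capacities of the links leaving the source sum to at most $k$. At most $k$ of them exceed $k/(k+1)$, and the corresponding sets miss some element.

A path to that element either has at least four hops, or has two hops and begins with a link of capacity at most $k/(k+1)$. All capacities are at most one, so its delay is at least $2+1/k$. Every other demand has delay at least $2$. Hence $D^*/r\ge2q+1/k$, which separates the two cases. ■
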